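# Secure state estimation with few sensor types: a random clock approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear system with bounded noise and $p$ scalar sensors, at most $s$ of which are attacked. The system is assumed to be $2s$-sparse observable over the measurement window. An and Yang grouped equivalent sensors into types in order to prune the search over sensor subsets, but their pruned search can be exponential in $s$ even with three types. This paper bounds the search by the number $m$ of types alone. A randomized algorithm tests on average at most $2(5/4)^m$ subsets, and its error is always at most a plant-dependent constant times the noise level.

If the window is at least as long as the degree of the minimal polynomial, the problem splits into one stage for each root of that polynomial. Consider a stage whose eigenspace has dimension $g$ and carries $\mu\le m$ types. It needs one test if $\mu=g$, and otherwise on average at most $\frac{5\mu}{\mu-g}\binom{\mu}{h}/\binom{\mu-g}{h}$ tests, where $h=\lfloor(\mu-g)/2\rfloor$. Among algorithms that use only comparisons within types and yes/no tests of subsets, the two bounds are worst-case optimal up to a constant factor and a factor $10\mu/(\mu-g)$, respectively.

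## 1 Introduction

Secure state estimation (SSE) asks for the state of a plant when an unknown set of at most $s$ of its $p$ sensors reports arbitrary values. Exact reconstruction from noise-free data is possible if and only if the plant is $2s$-sparse observable [2], [3]. The direct method tries all $\binom ps$ possible attack sets, and much of the literature aims to avoid this cost.

One class of methods asks more of the plant. Convex relaxations [2] and projected gradient schemes [3] need conditions beyond sparse observability. Voting suffices when the observation spaces share a basis [9], when the state admits a suitable decomposition [10], or when every eigenvalue has geometric multiplicity one [8]. A second class keeps the minimal assumption and shortens the search. It includes satisfiability modulo theory [4], deletion of up to $2s$ sensors at a time [5], set covers [6], set partitions [7], and splitting into local problems [8], [11]. In general, the search spaces of these methods still grow combinatorially with $p$ and $s$.

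An and Yang [1] observed that a large network often has only a few *types* of sensors. They compare the readings within each type, discard the attack sets that contradict the comparisons, and bound the error of a search over the remaining sets. Their theorems do not bound the size of that search, and Example 1 below shows that it can be exponential in $s$ with three types.

This paper determines, up to the factors stated below, how many subsets must be tested for a given number of types. All results assume $2s$-sparse observability over the window and known noise bounds.

* With $m$ types, $2(5/4)^m$ tests suffice on average, whatever $p$, $s$ and the type sizes are (Theorem 1). The error bound contains a conditioning factor that is absent from [1]. A deterministic search over at most $\binom{m}{\lfloor m/2\rfloor}$ subsets avoids this factor (Proposition 3).
* If the window is at least as long as the degree of the minimal polynomial, types can be counted on each eigenspace. This gives a sharper count in terms of two parameters, the number $\mu$ of types and the dimension $g$ of the eigenspace (Theorem 2). The count is polynomial whenever $\mu-g$ is bounded, however large $g$ and $s$ are. The error constant may be larger than in Theorem 1.
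* For algorithms limited to comparisons within types and yes/no subset tests, Theorem 1 is optimal up to a factor 16 for $m\ge5$. The count for each eigenspace is optimal up to a factor $10\mu/(\mu-g)$ for $\mu>g$ (Theorem 3).

Several ingredients are known. Guessing an uncorrupted subset is the idea of information set decoding [12] and random sample consensus [13]. Cancelling disagreeing pairs comes from majority voting [17], and it trades errors for erasures as in [16]. Splitting by eigenvalues follows [8]. The base $5/4$ was found by Esmer et al. for approximate exhaustive search [14], and was extended to weighted sets with a subexponential loss [15]. The main new step is Proposition 2. It removes that loss, and it also controls searches that stop on reaching full rank.

**Notation:** Norms are Euclidean norms or induced 2-norms, $X^+$ is the pseudoinverse of $X$, and $\sigma_{\min}(X)=\min_{\|v\|=1}\|Xv\|$. For a sensor set $I$, the matrix $X_I$ stacks the blocks $X_i$ with $i\in I$. (In [1] the subscript lists the deleted blocks instead.) For weights $\omega_k$ we write $\omega(K)=\sum_{k\in K}\omega_k$.

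## 2 Problem Formulation and Preliminaries

Consider the system
$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+a(t)+v(t), \tag{1}
$$
with $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^p$, known input $u$, and bounded noises $w$ and $v$. The attack $a(t)$ is arbitrary on an unknown set $\mathcal A$ of at most $s$ sensors and is zero elsewhere. Sensors outside $\mathcal A$ are called healthy.

Stacking $\tau$ samples and subtracting the contribution of the input gives
$$
Y_i=\mathcal O_ix^*+\mathbf a_i+\Psi_i,\qquad i=1,\dots,p. \tag{2}
$$
Here $x^*$ is the state at the start of the window, and $\mathcal O_i$ has rows $C_i,C_iA,\dots,C_iA^{\tau-1}$. We have $\mathbf a_i=0$ for $i\notin\mathcal A$, and $\|\Psi_i\|\le\bar\Psi_i$ with $\bar\Psi_i$ known. Let $\mathcal O$ stack all the blocks, and put
$$
\bar\Psi=\Big(\sum_i\bar\Psi_i^2\Big)^{1/2},\qquad \delta_q=\min_{|I|\ge p-q}\sigma_{\min}(\mathcal O_I).
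$$
Sensor $i$ *sees* a vector $v$ if $\mathcal O_iv\ne0$. Sensors with $\mathcal O_i=0$ are deleted.

**Assumption 1.** Every nonzero vector is seen by at least $2s+1$ sensors. Equivalently, $\delta_{2s}>0$.

For $\tau=n$ this is $2s$-sparse observability. For shorter windows it is the condition under which the error bounds of [1] are finite.

Define the trimmed residual
$$
\rho(x)=\min_{|I|=p-s}\|Y_I-\mathcal O_Ix\|.
$$
It is computed by dropping the $s$ largest residual blocks. The following bound is standard.

**Lemma 1.** Under Assumption 1, every $x$ satisfies $\|x-x^*\|\le(\rho(x)+\bar\Psi)/\delta_{2s}$.

**Proof.** Let $I$ attain $\rho(x)$, and put $J=I\setminus\mathcal A$. Then $|J|\ge p-2s$ and
$$
\delta_{2s}\|x-x^*\|\le\|\mathcal O_J(x-x^*)\|\le\|Y_J-\mathcal O_Jx\|+\|\Psi_J\|\le\rho(x)+\bar\Psi. \qquad\blacksquare
$$

A *candidate* is a sensor set $I$ together with its least-squares estimate $\mathcal O_I^+Y_I$. Our objective is to reach a certified estimate after testing few candidates. We assume exact arithmetic and exact sampling. Each candidate below takes polynomially many operations to generate and test. Expectations are over the random choices of the algorithm, for arbitrary fixed data.

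## 3 Main results

Section 3.1 reduces the data to a weighted set of types, and Section 3.2 shows how to sample from this set. The estimators are given in Sections 3.3 and 3.4, and the lower bound in Section 3.5. Lemma 1 and the results of Sections 3.1–3.3 use only (2) and Assumption 1, so they hold for arbitrary real or complex blocks $\mathcal O_i$.

### 3.1 Sensor Types and Pair Cancellation

**Definition 1 (Sensor type [1]).** Two sensors have the same type if $\mathcal O_i=T\mathcal O_j$ for a nonsingular $T$, that is, if $\mathcal O_i$ and $\mathcal O_j$ have the same row space. The number of types is denoted by $m$.

For distinct sensors $i,j$ of the same type, put $T_{ij}=\mathcal O_i\mathcal O_j^+$. This matrix solves $T\mathcal O_j=\mathcal O_i$, and no solution has smaller norm. The ordered pair $(i,j)$ *conflicts* if
$$
\|Y_i-T_{ij}Y_j\|>\bar\Psi_i+\|T_{ij}\|\bar\Psi_j. \tag{3}
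$$
Let $\phi$ be the largest value of $\|T_{ij}\|\bar\Psi_j$ over all pairs of distinct sensors of the same type, with $\phi=0$ if there are none. Define
$$
\tilde\Psi=\bar\Psi+2\sqrt s\,\phi. \tag{4}
$$

**Algorithm 1.** Pair cancellation

1. Set $R:=\{1,\dots,p\}$ and $s':=s$.
2. While $R$ contains a conflicting pair, remove both of its sensors from $R$ and set $s':=s'-1$.
3. Return $R$ and $s'$.

Let $R_k$ be the set of surviving sensors of type $k$. Put $\omega_k=|R_k|$ and $\mathcal K=\{k:\omega_k>0\}$. The set
$$
\mathcal F=\{k\in\mathcal K:R_k\subset\mathcal A\}
$$
of fully corrupted types is unknown to the estimator.

**Proposition 1.** Under Assumption 1, the following statements hold.

i) $|R|=p-2(s-s')$ and $\omega(\mathcal F)\le|R\cap\mathcal A|\le s'$.

ii) Every nonzero vector is seen by more than $2s'$ sensors of $R$.

iii) If $I$ is a union of sets $R_k$ with $k\notin\mathcal F$, then $\|Y_I-\mathcal O_Ix^*\|\le\tilde\Psi$.

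**Proof.** i) For two healthy sensors of the same type, $Y_i-T_{ij}Y_j=\Psi_i-T_{ij}\Psi_j$, so (3) fails. Hence each of the $s-s'$ removed pairs contains an attacked sensor.

ii) At least $2s+1-2(s-s')$ of the sensors that see the vector survive.

iii) A healthy sensor satisfies $\|Y_i-\mathcal O_ix^*\|\le\bar\Psi_i$. If $i\in R_k$ is attacked and $k\notin\mathcal F$, choose a healthy $j\in R_k$. The pair $(i,j)$ does not conflict, and
$$
Y_i-\mathcal O_ix^*=(Y_i-T_{ij}Y_j)+T_{ij}\Psi_j.
$$
Thus $\|Y_i-\mathcal O_ix^*\|\le\bar\Psi_i+2\phi$. At most $s$ sensors carry the extra term $2\phi$, so the triangle inequality gives the bound (4). $\blacksquare$

No lower bound on the size of the attack is used here. The remaining task is to choose enough types while avoiding an unknown set $\mathcal F$ of weight at most $s'$.

### 3.2 Selection of Types by Random Clocks

A *rule* assigns to each set $K\subset\mathcal K$ of trusted types a set $L(K)\subset\mathcal K\setminus K$ of open types, with $L(K')\subset L(K)$ whenever $K\subset K'$. We use two rules:
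$$
L_1(K)=\mathcal K\setminus K,
$$
$$
L_2(K)=\{k\in\mathcal K:\text{the row space of type $k$ is not contained in the sum of those in }K\}.
$$
For $0<\theta\le1$, put $c=1+\theta^2$ and
$$
f(z)=\frac2c\,e^{-z}\max\{e^{-z},\theta\},\qquad z>0. \tag{5}
$$
Splitting the integral at $e^{-z}=\theta$ gives $\int_0^\infty f=[(1-\theta^2)+2\theta^2]/c=1$, so $f$ is a probability density.

**Algorithm 2.** DRAW$(L,\theta)$

1. Draw independent variables $\xi_k$, $k\in\mathcal K$, with density $f$. Give type $k$ the clock $\xi_k/\omega_k$.
2. Set $K:=\emptyset$.
3. While $\omega(L(K))>2s'$, add to $K$ the member of $L(K)$ with the smallest clock.
4. Return $K$.

**Proposition 2.** Let $\mathcal K$ be any set of at most $\mu$ elements with positive weights, let $L$ be any rule, and let $\mathcal F\subset\mathcal K$ satisfy $\omega(\mathcal F)\le s'$. The output $K$ of DRAW$(L,\theta)$ has the following properties.

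i) If $\theta=1/2$, then $\Pr(K\cap\mathcal F=\emptyset)\ge\frac12(4/5)^\mu$.

ii) If the loop makes exactly $g$ steps for every ordering of the clocks, then
$$
\Pr(K\cap\mathcal F=\emptyset)\ge\frac{\theta(2\theta)^{\mu-g}}{(1+\theta^2)^\mu}.
$$

**Proof.** If $\omega(L(\emptyset))\le2s'$, then $K=\emptyset$ and there is nothing to prove. Assume otherwise. We compare the algorithm with a reference experiment that never selects an element of $\mathcal F$.

Let $Q(z)=\int_z^\infty f$. From (5),
$$
f(z)\ge\frac2c e^{-2z},\qquad f(z)\ge\frac{2\theta}ce^{-z},\qquad Q(z)\ge\frac{2\theta}ce^{-z}. \tag{6}
$$

*The probability of a run.* A run is a sequence $\pi=(k_1,\dots,k_\nu)$ that the loop can select from start to finish. Write $K_j=\{k_1,\dots,k_j\}$ and $K_0=\emptyset$. For $k\notin K_\nu$, let $j(k)$ be the largest $j\in\{1,\dots,\nu\}$ with $k\in L(K_{j-1})$, and let $j(k)=0$ if there is none.

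The sets $L(K_j)$ decrease, and ties have probability zero. Hence the loop follows $\pi$ exactly when the clocks $z_1,\dots,z_\nu$ of $k_1,\dots,k_\nu$ increase and the clock of every other $k$ exceeds $z_{j(k)}$, where $z_0=0$. The probability of this event is
$$
P(\pi)=\int_{0<z_1<\dots<z_\nu}\ \prod_{j=1}^\nu\omega_{k_j}f(\omega_{k_j}z_j)\prod_{k\notin K_\nu}Q(\omega_kz_{j(k)})\,dz. \tag{7}
$$

*The reference experiment.* Run the same loop with $\xi_k=\infty$ for $k\in\mathcal F$, and with independent variables of density $2e^{-2z}$ for the other $k$. While the loop is active, $\omega(L(K))>2s'\ge\omega(\mathcal F)$, so some open element has a finite clock. The resulting run therefore avoids $\mathcal F$. A given run $\pi$ that avoids $\mathcal F$ has probability
$$
P^\circ(\pi)=\int_{0<z_1<\dots<z_\nu}\ \prod_{j=1}^\nu2\omega_{k_j}e^{-2\omega_{k_j}z_j}\prod_{k\notin K_\nu\cup\mathcal F}e^{-2\omega_kz_{j(k)}}\,dz, \tag{8}
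$$
and these probabilities sum to one.

*The comparison.* Fix a run that avoids $\mathcal F$. Apply the first inequality of (6) to $k_1,\dots,k_{\nu-1}$, the second to $k_\nu$, and the third to all other elements. The ratio of the integrand in (7) to the integrand in (8) is then at least
$$
\theta\,c^{-\nu}\Big(\frac{2\theta}c\Big)^{|\mathcal K|-\nu}e^{E},
$$
where
$$
E=\omega_{k_\nu}z_\nu+\sum_{k\notin K_\nu\cup\mathcal F}\omega_kz_{j(k)}-\sum_{k\in\mathcal F}\omega_kz_{j(k)}.
$$
Let $L^*=L(K_{\nu-1})$ be the last open set from which an element was selected. It contains $k_\nu$, its other members have $j(k)=\nu$, and $\omega(L^*)>2s'$. Since $0\le z_{j(k)}\le z_\nu$ for all $k$,
$$
E\ge z_\nu\big[\omega(L^*\setminus\mathcal F)-\omega(\mathcal F)\big]\ge z_\nu\big[\omega(L^*)-2\omega(\mathcal F)\big]\ge0.
$$
Using $2\theta\le c$ and $|\mathcal K|\le\mu$, we obtain
$$
P(\pi)\ge\frac{\theta(2\theta)^{\mu-\nu}}{c^\mu}\,P^\circ(\pi).
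$$
For $\theta=1/2$ the factor equals $\frac12(4/5)^\mu$, whatever $\nu$ is. In case ii), $\nu=g$ for every run. Summing over the runs that avoid $\mathcal F$ proves both statements. $\blacksquare$

### 3.3 SSE Algorithm Based on Sensor Types

The next algorithm repeats the draw until an estimate passes two residual tests. The second test is of the kind used in [5].

**Algorithm 3.** SEARCH$(L,\theta)$

1. Run Algorithm 1.
2. Set $K:=$ DRAW$(L,\theta)$, $I:=\bigcup_{k\in K}R_k$ and $\hat x:=\mathcal O_I^+Y_I$.
3. Return $\hat x$ if
$$
\|Y_I-\mathcal O_I\hat x\|\le\tilde\Psi\quad\text{and}\quad\rho(\hat x)\le\bar\Psi+\|\mathcal O\mathcal O_I^+\|\tilde\Psi. \tag{9}
$$
Otherwise go to step 2 with fresh clocks.

**Lemma 2.** Let Assumption 1 hold. Suppose that every draw gives a matrix $\mathcal O_I$ of full column rank with $\|\mathcal O\mathcal O_I^+\|\le\chi$. Then every draw with $K\cap\mathcal F=\emptyset$ passes (9), and every returned estimate satisfies
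$$
\|\hat x-x^*\|\le\frac{2\bar\Psi+\chi\tilde\Psi}{\delta_{2s}}. \tag{10}
$$

**Proof.** If $K\cap\mathcal F=\emptyset$, Proposition 1 iii) gives $Y_I=\mathcal O_Ix^*+e$ with $\|e\|\le\tilde\Psi$. The residual $Y_I-\mathcal O_I\hat x$ is an orthogonal projection of $e$, so the first test holds. Also $\hat x-x^*=\mathcal O_I^+e$. Evaluating the residual on $p-s$ healthy sensors gives $\rho(\hat x)\le\bar\Psi+\|\mathcal O\mathcal O_I^+e\|$, so the second test holds. Finally, (10) follows from the second test and Lemma 1. $\blacksquare$

**Theorem 1.** Under Assumption 1, SEARCH$(L_1,1/2)$ terminates almost surely and tests on average at most
$$
2(5/4)^m
$$
candidates. Its output always satisfies (10) with
$$
\chi=\max_{|I|\ge p-2s}\|\mathcal O\mathcal O_I^+\|\le\|\mathcal O\|/\delta_{2s}.
$$
If $\delta_{3s}>0$, the output also satisfies $\|\hat x-x^*\|\le(\bar\Psi+\tilde\Psi)/\delta_{3s}$.

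**Proof.** When DRAW stops, $|R\setminus I|\le2s'$. By Proposition 1 i), $|I|\ge p-2s$, so Lemma 2 applies. By Proposition 2 i), each independent draw passes with probability at least $\frac12(4/5)^m$. This gives the expected count and (10).

For the last claim, put $J=I\setminus\mathcal A$. Then $|J|\ge p-2s-s'\ge p-3s$. The first test in (9) gives $\|\mathcal O_J(\hat x-x^*)\|\le\tilde\Psi+\bar\Psi$. $\blacksquare$

Under Assumption 1 alone, the factor $\chi$ can be removed at the price of a longer search.

**Proposition 3.** Let Assumption 1 hold. After Algorithm 1, go through the inclusion-maximal sets $D\subset\mathcal K$ with $\omega(D)\le s'$. For each of them put $I=\bigcup_{k\in\mathcal K\setminus D}R_k$ and $\hat x=\mathcal O_I^+Y_I$, and stop as soon as $\|Y_I-\mathcal O_I\hat x\|\le\tilde\Psi$. This search stops within $\binom m{\lfloor m/2\rfloor}$ candidates, and
$$
\|\hat x-x^*\|\le(\bar\Psi+\tilde\Psi)/\delta_{2s}. \tag{11}
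$$

**Proof.** None of the sets $D$ contains another, so Sperner's theorem [19] bounds their number by $\binom m{\lfloor m/2\rfloor}$. One of them contains $\mathcal F$, and it passes the test by Proposition 1 iii). For any set that passes, $J=I\setminus\mathcal A$ has at least $|R|-2s'=p-2s$ elements, and $\|\mathcal O_J(\hat x-x^*)\|\le\tilde\Psi+\bar\Psi$. $\blacksquare$

**Remark 1.** Suppose that $s\ge1$ and that all $\bar\Psi_i$ are equal. Let $M$ be the largest $\|T_{ij}\|$. Then (11) reads
$$
\|\hat x-x^*\|\le\big(2+2M\sqrt{s/p}\big)\bar\Psi/\delta_{2s}.
$$
Apart from a tolerance, Theorem 2 of [1] has the coefficient $1+\sqrt{1+16M_T^2m_T^2}$. There $M_T$ and $m_T$ bound the transformations to and from a representative of each type. (The definition of $m_T$ in [1] is printed with a minimum, but its use in the proof requires the maximum, and we read it that way.) Since $M_Tm_T\ge\max\{M,1\}$ and $s<p/2$, our coefficient is smaller. For bounded $M$ it tends to 2 as $s/p\to0$, which is the coefficient that [1, Lemma 1] gives for exhaustive search.

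### 3.4 SSE Algorithm Based on Modal Types

Sensors of different types may carry the same information about one eigenspace. For an eigenvalue $\lambda$ of $A$, let the columns of $V_\lambda$ be an orthonormal basis of $\ker(A-\lambda I_n)\subset\mathbb C^n$. Let $g_\lambda$ be the dimension of this space.

**Definition 2 (Modal type).** Two sensors have the same modal type at $\lambda$ if the rows $C_iV_\lambda$ and $C_jV_\lambda$ are nonzero and proportional. The number of modal types at $\lambda$ is denoted by $\mu_\lambda$.

**Lemma 3.** Under Assumption 1, the rows $C_iV_\lambda$ also satisfy Assumption 1, over $\mathbb C$. Moreover, $g_\lambda\le\mu_\lambda\le m$.

**Proof.** A real matrix of full column rank also has full column rank over $\mathbb C$, so Assumption 1 applies to complex vectors. For a vector $v$ in the eigenspace, $\mathcal O_iv=(1,\lambda,\dots,\lambda^{\tau-1})^TC_iv$. Thus $\mathcal O_iv=0$ if and only if $C_iv=0$, which proves the first claim. In particular the rows $C_iV_\lambda$ have rank $g_\lambda$, so $\mu_\lambda\ge g_\lambda$.

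If two sensors have the same type, their matrices have the same kernel. Then $C_iV_\lambda$ and $C_jV_\lambda$ have the same kernel, so they are both zero or are nonzero and proportional. Hence $\mu_\lambda\le m$. $\blacksquare$

Let $\prod_{l=1}^d(z-\lambda_l)$ be the minimal polynomial of $A$, so that $d\le n$. Assume $\tau\ge d$. We write $V_l,g_l,\mu_l$ for the quantities at $\lambda_l$, and put $P_l=(A-\lambda_lI_n)^+$. Define
$$
q_l(z)=\prod_{j>l}(z-\lambda_j),\qquad x_l=q_l(A)x^*,\qquad l=0,\dots,d.
$$
Then $x_0=0$, $x_d=x^*$ and $(A-\lambda_lI_n)x_l=x_{l-1}$. Consequently
$$
x_l=P_lx_{l-1}+V_lu_l\quad\text{for some }u_l\in\mathbb C^{g_l}. \tag{12}
$$
For $l\ge1$, let $b_l$ be the row of coefficients of $q_l$, padded with zeros to length $\tau$. It satisfies $b_l\mathcal O_i=C_iq_l(A)$.

Stage $l$ is a problem of the form (2), with unknown $u_l$ and with
$$
\mathcal O_i^{(l)}=C_iV_l,\qquad Y_i^{(l)}=b_lY_i-C_iP_l\hat x_{l-1},\qquad\bar\Psi_i^{(l)}=\|b_l\|\bar\Psi_i+\|C_iP_l\|\varepsilon_{l-1}. \tag{13}
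$$
Sensors with $C_iV_l=0$ are left out of this stage. A superscript $(l)$ marks the quantities computed from (13). Let $\chi^{(l)}$ be the maximum of $\|\mathcal O^{(l)}(\mathcal O_I^{(l)})^+\|$ over all $I$ for which $\mathcal O_I^{(l)}$ has full column rank. The error bounds $\varepsilon_l$ are defined by
$$
\varepsilon_0=0,\qquad\varepsilon_l=\|P_l\|\varepsilon_{l-1}+\frac{2\bar\Psi^{(l)}+\chi^{(l)}\tilde\Psi^{(l)}}{\delta_{2s}^{(l)}}. \tag{14}
$$

**Algorithm 4.** Modal search

1. *Offline:* compute $V_l$, $P_l$, $b_l$, the modal types and the bounds (14).
2. *Online:* set $\hat x_0:=0$. For $l=1,\dots,d$:
   * put $\theta_l:=\sqrt{(\mu_l-g_l+1)/(\mu_l+g_l-1)}$;
   * apply SEARCH$(L_2,\theta_l)$ to (13), and call the result $\hat u_l$;
   * set $\hat x_l:=P_l\hat x_{l-1}+V_l\hat u_l$.
3. Return the real part of $\hat x_d$.

To count the candidates, put $U(g,g)=1$, and for $\mu>g\ge1$ put
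$$
U(\mu,g)=\min_{0<\theta\le1}\frac{(1+\theta^2)^\mu}{\theta(2\theta)^{\mu-g}}. \tag{15}
$$
Differentiation shows that the minimum is attained at $\theta^2=(\mu-g+1)/(\mu+g-1)$. Taking instead $\theta=1/2$, $\theta=1$ and $\theta=\mu^{-1/2}$ gives
$$
U(\mu,g)\le\min\Big\{2(5/4)^\mu,\ \ 2^g,\ \ e\,2^{-(\mu-g)}\mu^{(\mu-g+1)/2}\Big\}. \tag{16}
$$

**Theorem 2.** Let Assumption 1 hold, and let $\tau\ge d$. Algorithm 4 terminates almost surely and tests on average at most
$$
\sum_{l=1}^dU(\mu_l,g_l)
$$
candidates. Its output always satisfies $\|\hat x-x^*\|\le\varepsilon_d\le\kappa\max_i\bar\Psi_i$, where $\kappa$ depends only on $A$, $C$, $\tau$ and $s$. In particular, the output is exact in the absence of noise.

**Proof.** We show by induction that $\|\hat x_l-x_l\|\le\varepsilon_l$. This holds for $l=0$. Suppose that it holds for $l-1$. By (12) and (13),
$$
Y_i^{(l)}=C_iV_lu_l+b_l\mathbf a_i+\big[b_l\Psi_i+C_iP_l(x_{l-1}-\hat x_{l-1})\big].
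$$
The bracket has modulus at most $\bar\Psi_i^{(l)}$, and the attack is supported in $\mathcal A$. By Lemma 3, the stage is a problem of the form (2) that satisfies Assumption 1. It has $\mu_l$ types, each of rank one.

We claim that DRAW makes exactly $g_l$ steps. If the trusted rows have rank less than $g_l$, choose $v\ne0$ that they all annihilate. By Proposition 1 ii), more than $2s'$ surviving sensors see $v$. Their types lie in $L_2(K)$, so the loop continues. Each step raises the rank by one, and $L_2(K)$ is empty once the rank is $g_l$. This proves the claim.

Thus $\mathcal O_I^{(l)}$ has full column rank in every draw, and Lemma 2 bounds $\|\hat u_l-u_l\|$ by the fraction in (14). Together with (12), this completes the induction. Taking the real part does not increase the error, since $x^*$ is real. By (4), (13) and (14), each $\varepsilon_l$ is at most a constant times $\max_i\bar\Psi_i$, and the constant depends only on $A,C,\tau,s$.

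Finally, condition on the earlier stages. If $\mu_l>g_l$, Proposition 2 ii) and Lemma 2 show that each draw passes with probability at least $1/U(\mu_l,g_l)$. If $\mu_l=g_l$, every draw selects all the types. Since Proposition 2 gives a positive probability of avoiding $\mathcal F$, this set is empty, and the first draw passes. Summing over $l$ gives the count. $\blacksquare$

**Remark 2.** The constant $\kappa$ may be much larger than the constant of Theorem 1, because it involves all bases of each stage and the recursion (14). We do not claim that $\chi^{(l)}$ and $\delta_{2s}^{(l)}$ are cheap to compute offline. Any upper bound on the first and any positive lower bound on the second may be used instead. Neither is needed without noise, and Theorem 1 needs no such offline constants.

The online randomness can be removed.

**Corollary 1.** Consider the search of Theorem 1 or one stage of Theorem 2. Let $\mu$ be its number of types and $U$ its bound on the expected count. For $0<\gamma<1$, draw offline a list of
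$$
N=\big\lceil U\big(\mu\ln(2p+2)+\ln(1/\gamma)\big)\big\rceil
$$
independent vectors $(\xi_1,\dots,\xi_\mu)$. With probability at least $1-\gamma$, the deterministic search through this list stops within $N$ candidates for all admissible data, with the same error bound. This includes attacks designed with knowledge of the list.

**Proof.** Whether a vector yields $K\cap\mathcal F=\emptyset$ depends on the data only through $\mathcal F$ and the weights, because the weights determine $\mathcal K$ and $s'$. There are at most $2^\mu(p+1)^\mu$ possibilities. For each of them, the whole list fails with probability at most $e^{-N/U}$. The union bound and Lemma 2 finish the proof. $\blacksquare$

### 3.5 A Lower Bound for Subset Search

We now consider noise-free data and make precise the class of algorithms for which the counts cannot be much improved.

**Definition 3 (Subset search).** A subset search knows the plant and may ask, at no cost, whether two sensors of the same type conflict. Its only other access to the data is to test a candidate $I$. It is then told whether $Y_I=\mathcal O_I\hat x$ and whether $\rho(\hat x)=0$, where $\hat x=\mathcal O_I^+Y_I$. It may be adaptive and randomized, and it must finish by naming a tested candidate with $\hat x=x^*$.

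On noise-free data, this class contains exhaustive search, the pruned search of [1] and Algorithm 3. For $\mu>g$, put
$$
h=\lfloor(\mu-g)/2\rfloor,\qquad\Lambda(\mu,g)=\binom\mu h\Big/\binom{\mu-g}h.
$$

**Theorem 3.** Let $2\le g<\mu$, and let $\ell\ge1$ be an integer.

i) There is a noise-free system with $A=I_g$, $\tau=1$, $p=\ell\mu$ and $s=\ell h$ that satisfies Assumption 1 and has exactly $\mu$ types and $\mu$ modal types. On this system, every subset search tests on average at least $\Lambda(\mu,g)/2$ candidates for some state and attack.

ii) $U(\mu,g)\le\dfrac{5\mu}{\mu-g}\,\Lambda(\mu,g)$.

iii) If $\mu\ge5$ and $g=\mu-2\lfloor\mu/5\rfloor$, then $\Lambda(\mu,g)\ge\frac14(5/4)^\mu$.

**Proof.** i) Take $\ell$ copies of each row $(1,k,\dots,k^{g-1})$, $k=1,\dots,\mu$. Any $g$ distinct rows are independent. A nonzero vector is therefore seen by at least $\ell(\mu-g+1)>2s$ sensors.

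Choose $x^*$ outside the span of every $g-1$ rows. Choose a set $\mathcal F$ of $h$ types uniformly at random, and add an offset $\alpha_k$ to all sensors of each type $k\in\mathcal F$. No pair conflicts. Call a candidate *clean* if it meets at least $g$ types and none of the types in $\mathcal F$.

For each $\mathcal F$ we can choose the offsets so that every candidate $I$ that meets $\mathcal F$ has two properties:

* $\mathcal O_I^+\mathbf a_I\ne0$;
* if $I$ meets more than $g$ types, then $\mathbf a_I$ is not in the range of $\mathcal O_I$.

Each requirement excludes a linear subspace of offsets. To see that this subspace is proper, use a single nonzero offset on a type that meets $I$. Then $\mathcal O_I^T\mathbf a_I\ne0$, which gives the first property. In the second case, a solution of $\mathcal O_Iv=\mathbf a_I$ would be annihilated by $g$ independent rows and would thus be zero, which is impossible. Finitely many proper subspaces do not cover $\mathbb R^h$, so the offsets exist.

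A candidate that is not clean has $\hat x\ne x^*$. If it meets fewer than $g$ types, this holds because $\hat x$ lies in the span of its rows. Otherwise it holds by the first property. Lemma 1 then gives $\rho(\hat x)\ne0$. Moreover, such a candidate satisfies $Y_I=\mathcal O_I\hat x$ exactly when it meets at most $g$ types. The answers for a candidate that is not clean therefore do not depend on $\mathcal F$.

Fix the random choices of the algorithm. Until the first clean candidate, it follows one sequence of candidates that does not depend on $\mathcal F$. Each member of this sequence is clean for at most $\binom{\mu-g}h$ of the $\binom\mu h$ sets $\mathcal F$. Hence the number $N$ of tests satisfies $\Pr(N\le j)\le j/\Lambda$, and
$$
\mathbb EN\ge\sum_{j\ge0}\max\{0,1-j/\Lambda\}\ge\Lambda/2.
$$
Some fixed $\mathcal F$ attains at least this average.

ii) Put $r=\mu-g$. If $r=1$, then $\Lambda=1$, and (16) gives $U\le e\mu/2$. Now let $r\ge2$, so that $h\ge r/3$, and put $G=\mu^\mu/[h^h(\mu-h)^{\mu-h}]$. We use the standard estimates [18, Ch. 10, Lemma 7]
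$$
\binom\mu h\ge\frac G{\sqrt{8h}},\qquad\binom{2h}h\le\frac{4^h}{\sqrt{\pi h}}.
$$
Together with $\binom{2h+1}h\le2\binom{2h}h$, they give
$$
\Lambda(\mu,g)\ge\sqrt{\pi/8}\;2^{-r}G. \tag{17}
$$
In (15) take $\theta^2=h/(\mu-h)\le1$, for which $(1+\theta^2)^\mu\theta^{-2h}=G$. Since $r+1-2h\le2$,
$$
U(\mu,g)\le2^{-r}G\,\theta^{-2}\le\frac{3\mu}r\,2^{-r}G.
$$
The claim follows from (17) and $3\sqrt{8/\pi}<5$.

iii) Here $h=\lfloor\mu/5\rfloor$ and $r=2h$. By (17),
$$
\Lambda(\mu,g)\ge\Lambda(5h,3h)\ge\sqrt{\pi/8}\,(5/4)^{5h}\ge\sqrt{\pi/8}\,(5/4)^{\mu-4}\ge\tfrac14(5/4)^\mu. \qquad\blacksquare
$$

Parts i) and iii) show that the count of Theorem 1 is optimal within a factor 16. Parts i) and ii) show that the count of each stage of Theorem 2 is optimal within a factor $10\mu/(\mu-g)$, which is a constant whenever $g/\mu$ stays away from one.

The counting argument in i) is the usual one for covering problems; compare [14]. It does not apply to algorithms that use numerical residual values, as the heuristics of [4] do, or that use the algebraic structure of a particular plant.

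We close this section by relating the bounds to earlier methods. The set cover of [6] must cover all sets of size $s$ by sets of size $2s$, so it has at least $\binom ps/\binom{2s}s$ members. This number grows with the number of sensors even when $m$ is fixed.

For scalar sensors, the polynomial case of [8] is $g_l=1$ for all $l$. Then $\mu_l=1$, and Theorem 2 tests one candidate per stage. Theorem 2 remains polynomial for arbitrary multiplicities as long as $\mu_l-g_l$ is bounded.

The term $2^g$ in (16) is the elementary bound for random basis sampling in the style of [12], [13]. It holds because a random sensor among those that raise the rank is healthy with probability above one half. For $g$ proportional to $\mu$, the bound (15) is exponentially smaller. At $g=3\mu/5$, for instance, $2^g\approx1.516^\mu$, whereas $U\le2\cdot1.25^\mu$.

Finally, Esmer et al. [15, Lemma 4.2] construct, for any weights on $m$ elements, a family of $(5/4)^{m+o(m)}$ sets such that every set lies in a member of at most twice its weight. Combined with Proposition 1, their family would give a deterministic version of Theorem 1 with a subexponential loss. It does not give the dependence on $g$ in Theorem 2.

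## 4 Numerical Results

The figures in this section are evaluations of closed formulas, not simulations.

**Example 1.** Let $A=I_2$, and take $s+1$ copies of each of the rows $(1,0)$, $(0,1)$ and $(1,1)$, where $s\ge3$. Assumption 1 holds and $m=3$. Suppose that each type contains a sensor with a large attack. All three types then fail the agreement check of [1]. The pruned set consists of all sets of $s$ sensors that meet every type, so it has at least
$$
\binom{3s+3}s-3\binom{2s+2}s
$$
members. This exceeds $9\times10^7$ for $s=10$. Theorem 1 needs fewer than four candidates on average for every $s$.

**Example 2.** Take the system of Theorem 3 with $\mu=40$ and $\ell=3$, so that $p=120$. Table I compares the search sizes. The entry for [1] refers to the attack used in Theorem 3, under which its pruned set consists of all unions of $h$ types. The entry for Theorem 2 holds for every attack, and for every stage with these values of $\mu$ and $g$.

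**TABLE I.** Numbers of candidates for $\mu=40$ and $p=120$ (rounded)

| Method | $g=8,\ s=48$ | $g=24,\ s=24$ | $g=32,\ s=12$ |
|---|---|---|---|
| Exhaustive search | $8.8\times10^{33}$ | $1.1\times10^{25}$ | $1.1\times10^{16}$ |
| Set cover [6], lower bound | $1.4\times10^{6}$ | $3.4\times10^{11}$ | $3.9\times10^{9}$ |
| Pruned set of [1] | $6.3\times10^{10}$ | $7.7\times10^{7}$ | $9.1\times10^{4}$ |
| Sampling bound $2^g$ | $2.6\times10^{2}$ | $1.7\times10^{7}$ | $4.3\times10^{9}$ |
| **Theorem 2, $U(\mu,g)$** | $1.4\times10^{2}$ | $1.5\times10^{4}$ | $5.0\times10^{3}$ |
| Theorem 3, $\Lambda(\mu,g)/2$ | $5.2\times10^{1}$ | $3.0\times10^{3}$ | $6.5\times10^{2}$ |

## 5 Conclusion

Under $2s$-sparse observability over the window, the number of subsets needed for secure estimation can be bounded by the number of sensor types, independently of the numbers of sensors and attacks. Pair cancellation turns the data into a weighted selection problem, and random clocks solve that problem with at most $2(5/4)^m$ tests on average. For sufficiently long windows, the same argument gives a bound in terms of the modal types and the dimension of each eigenspace.

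Among subset searches, the first bound is optimal up to a constant, and the second up to a factor $10\mu/(\mu-g)$ per stage. Two questions remain: whether that factor can be made constant when $g$ is close to $\mu$, and whether the noise constant of the modal algorithm can be reduced.
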